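# Globally convergent identification of affine parameters from noisy stable patterns in semilinear parabolic equations

Claude

*Autonomous unpublished manuscript*

**Abstract**
The regularized minimum distance method of Glasner (2021) estimates the parameters of a parabolic equation from a single noisy pattern. Its existing convergence theory is local. Here convergence is proved from every initial parameter in a compact convex set, for semilinear equations whose parameters are identifiable and enter affinely. The underlying pattern must be a normally stable equilibrium, possibly degenerate, and the initial state must be bounded in the energy norm. The noise may have any amplitude, provided its norm $\varepsilon$ in the dual of the energy space is small. The interpolation parameter starts between a constant and a multiple of $\varepsilon^{-2/3}$, and may then decrease to zero along any schedule. For gradient systems the limit is the global solution of the minimum distance problem. For non-variational systems a necessary and sufficient condition for this is found, and suitable hidden parameters are shown to make the condition unnecessary.

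**Keywords** Parameter estimation · Global convergence · Nudging · Pattern formation

**Mathematics Subject Classification** 65K10 · 35R30 · 35K58

## 1 Introduction

An experiment on a pattern forming system often yields only one noisy image of a nearly steady state. A natural estimate of the model parameters comes from the equilibrium closest to that image. Since such models typically have many equilibria, it matters whether the closest one can be found without a good initial guess.

Glasner (2021) proposed adding a fidelity term $C(u_T-u)$ to the equation, where $u_T$ is the data. His projection-relaxation (PR) algorithm fits the parameters at fixed $C$, and his regularized minimum distance (RMD) algorithm repeats this while $C\to0$. Theorem 1 of that paper gives convergence of PR from a sufficiently small neighborhood of a nondegenerate minimizer. It assumes that relaxation selects the correct equilibrium, and it does not control the neighborhood as $C\to0$. Theorems 2 and 3 there identify limits of global minimizers for gradient systems, but do not show that the algorithm finds them. Global behavior and non-variational systems were left open, and tolerance of large noise was observed only numerically.

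The fidelity term is known in data assimilation as nudging (Azouani et al. 2014), and continuation in its strength has been used for time series (Vyasarayani et al. 2011; Ko et al. 2022). Convergent parameter recovery schemes based on nudging are given by Biswas and Hudson (2023) and Martinez et al. (2024). Newey et al. (2024) observed that the parameter sensitivities simplify under strong nudging. Newey and Whitehead (2026) justify this in finite dimensions and deduce convergence of gradient descent. Rebholz et al. (2026) recover the viscosity of a steady flow by a modified Newton iteration, with theory for exact data. These works allow partial observations, which are not treated here. Their guarantees rely on sufficiently strong nudging, so they do not concern the limit $C\to0$.

Statistical methods also relax the equation. Generalized profiling for ordinary differential equations (Ramsay et al. 2007) is asymptotically efficient (Qi and Zhao 2010). Wang (2026) constructs globally computable estimators and warm starts for coefficient functions in linear elliptic equations.

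The present paper proves three things for semilinear equations with affine, identifiable parameters, bounded initial states, and noise that is small in a weak norm.

- For $C$ in a range whose upper endpoint has optimal order, PR converges from every allowed parameter to the global minimizer. The underlying pattern need not be an equilibrium (Theorem 1).
- If the pattern is a normally stable equilibrium, the entire RMD iteration, started at a sufficiently large $C$ in this range, converges with estimates that are uniform as $C\to0$ (Theorem 2). For gradient systems it reaches the closest equilibrium (Theorem 3).
- Under the same stability assumption, Theorem 4 determines which non-variational systems share this property, and Theorem 5 restores it for the others.

The main difficulty comes from degenerate equilibria, which include every nonconstant pattern of a translation invariant equation on a periodic domain. For these the linear systems in PR become singular as $C\to0$, and the relaxation rate tends to zero.

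Section 2 sets out the hypotheses and algorithms, and Sect. 3 contains the convergence theory. Section 4 treats pattern forming equations and random noise. Section 5 shows by example that several restrictions are needed. A stability estimate is proved in the appendix.

## 2 Formulation of the estimation problem

Let $V\subset H\subset V^*$ be real Hilbert spaces with dense, compact embeddings and norms $\|\cdot\|_1\ge\|\cdot\|\ge\|\cdot\|_{-1}$. Both the inner product of $H$ and the duality pairing are written $\langle\cdot,\cdot\rangle$. Typically $H=L^2$ and $V=H^m$, and finite dimensional spaces are allowed. Let $P\subset\mathbb R^p$ be compact and convex. The model is

$$u_t=N(u;\mu)=-A(\mu)u+f(u;\mu)=N_0(u)+\sum_{i=1}^p\mu_iN_i(u).\tag{1}$$

**(H1)** $A$ and $f$ are affine in $\mu$. The operators $A(\mu):V\to V^*$ are bounded and symmetric, and $\langle A(\mu)u,u\rangle\ge c_0\|u\|_1^2$ on $P$ with $c_0>0$. The map $f:V\times\mathbb R^p\to H$ is smooth, and it and its derivatives are bounded on bounded sets.

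The data consist of a pattern $u_*\in V$ and noise $\eta\in H$. Write

$$u_T=u_*+\eta,\qquad \varepsilon=\|\eta\|_{-1},\qquad \nu(C)=(1+C)^{3/2}\varepsilon.\tag{2}$$

No bound on $\|\eta\|$ is imposed.

**(H2)** All $N_i(u_*)$, $0\le i\le p$, lie in $H$, and the map $Ba=\sum_{i\ge1}a_iN_i(u_*)$ is injective. The minimizer $\mu_*$ of $\|N(u_*;\mu)\|$ over $\mathbb R^p$ is interior to $P$.

For an equilibrium, injectivity of $B$ says exactly that $u_*$ determines its parameters. The next two hypotheses, together called *normal stability*, are used from Sect. 3.2 on.

**(H3)** $N(u_*;\mu_*)=0$. The spectrum of $L=\nabla_uN(u_*;\mu_*)$ in $H$ lies in $\{\operatorname{Re}z<0\}\cup\{0\}$. If zero is an eigenvalue, it is semisimple. Put $Y=\ker L$ and $q=\dim Y\ge0$.

**(H4)** Near $(u_*,\mu_*)$, the zeros of $N$ in $V\times\mathbb R^p$ form a manifold of dimension $p+q$.

Hypothesis (H4) is automatic if $q=0$. It is the hidden parameter assumption of Glasner (2021, Sect. 3.3).

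### 2.1 The regularized problem

For $C\ge0$ consider

$$u_t=F(u):=N(u;\mu)+C(u_T-u).\tag{3}$$

Under (H1), each initial value in $V$ has a unique local solution that is continuous in $V$. For $t>0$ both $u_t$ and $A(\mu)u$ are continuous in $H$, and the solution persists as long as it is bounded in $V$ (Henry 1981, Chap. 3). Its limit as $t\to\infty$, if there is one, is denoted $\mathcal E^C(u(0);\mu)$.

Fix any $R\ge\|u_*\|_1+1$, and let $\mathcal M_C$ be the set of $(u,\mu)$ with $F(u)=0$, $\mu\in P$ and $\|u\|_1\le R$. The problem is

$$\min_{(u,\mu)\in\mathcal M_C}\|u-u_T\|.\tag{4}$$

For $C=0$ this is the minimum distance problem. Section 4 gives a condition under which the bound $R$ can be dropped.

Unless stated otherwise, $K$ and all thresholds depend only on the spaces, $N$, $P$, $u_*$ and $R$. The value of $K$ may change between occurrences. It never depends on $\eta$, $C$, or the small radius $\rho$ used below.

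### 2.2 The algorithms

Choose positive numbers $C_0\ge C_1\ge\cdots$. An *admissible start* is any $\mu^{(0)}\in P$ together with any state satisfying $\|u^{(0)}\|_1\le R$, such as $u^{(0)}=0$. Step $k$ has three parts.

1. Compute $\bar u=\mathcal E^{C_k}(u^{(k)};\mu^{(k)})$.
2. Solve $(\nabla_uN(\bar u;\mu^{(k)})-C_k)v_i=-N_i(\bar u)$, and find the $\tilde\mu$ that minimizes $\|\bar u+\sum\tilde\mu_iv_i-u_T\|$.
3. Set $\mu^{(k+1)}=\mu^{(k)}+\tilde\mu$ and $u^{(k+1)}=\mathcal E^{C_k}(\bar u+\sum\tilde\mu_iv_i;\mu^{(k+1)})$.

A nonzero increment is halved until $\mu^{(k+1)}\in P$ and $\|u^{(k+1)}-u_T\|<\|\bar u-u_T\|$.

With constant $C_k$ this is PR without damping, as in Glasner's computations. With $C_k\to0$ it is RMD, and repeated values of $C_k$ account for the inner iterations. A step is called *regular* if both relaxations converge in $V$, its linear problems have unique solutions, and no halving occurs.

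## 3 Global convergence

Three questions are considered.

(1) Does PR find the global minimizer of (4) from an arbitrary parameter guess?

(2) Does this persist as $C\to0$?

(3) When does the limit solve the minimum distance problem?

### 3.1 The PR algorithm

On a smooth branch of equilibria, PR is the Gauss–Newton method. The first lemma is the usual small residual argument (Dennis and Schnabel 1996), with the residual measured in a dual norm.

Let $\|\cdot\|_E\ge\|\cdot\|$ be an equivalent norm on $V$, with dual norm $\|\cdot\|_{E*}$. Let $D\subset\mathbb R^n$ be a compact convex body, $\zeta\in H$ and $X\in C^2(D;V)$. Suppose that for some $M\ge1$,

$$M^{-1}|a|\le\|X'(\theta)a\|\le\|X'(\theta)a\|_E\le M|a|.\tag{5}$$

Define
$$J=\tfrac12\|X-\zeta\|^2,\qquad G=X'^*X',\qquad T(\theta)=\theta-G^{-1}\nabla J,\qquad \beta=\|X''\|_E\,\|X-\zeta\|_{E*}.$$

**Lemma 1** *One has $\|T'\|\le3M^6\beta$. If $\beta\le1/(12M^8)$ on $D$ and $T(D)\subset D$, then $T$ is a contraction with factor at most $1/2$. Its fixed point is the only critical point and the only minimizer of $J$ in $D$, and $J(T\theta)<J(\theta)$ at all other points.*

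*Proof* Differentiation gives $T'=G^{-1}(G-J'')+G^{-1}G'G^{-1}\nabla J$. The first claim follows from
$$\|G^{-1}\|\le M^2,\quad \|J''-G\|\le\beta,\quad \|G'\|\le2M\|X''\|_E,\quad |\nabla J|\le M\|X-\zeta\|_{E*}.$$
Under the further assumptions, $\|T'\|\le1/(4M^2)$ and $1/(2M^2)\le J''\le2M^2$. The fixed point $\bar\theta$ is therefore a critical point of a strongly convex function. Finally,
$$J(T\theta)-J(\bar\theta)\le\frac{|\theta-\bar\theta|^2}{16M^2},\qquad J(\theta)-J(\bar\theta)\ge\frac{|\theta-\bar\theta|^2}{4M^2}.\qquad\square$$

For large $C$ the appropriate norm is $\|x\|_C^2=\|x\|^2+C^{-1}\|x\|_1^2$. Its dual satisfies $\|x\|_{C*}\le\|x\|$ and $\|x\|_{C*}\le C^{1/2}\|x\|_{-1}$. In particular, $\|C\eta\|_{C*}\le\nu(C)$. Put

$$\gamma(C)=C^{-1/2}+\max_{0\le i\le p}\ \inf_{x\in V}\big(\|N_i(u_*)-x\|+C^{-1/2}\|x\|_1\big),\qquad \tau=\gamma(C)+\nu(C).\tag{6}$$

By density, $\gamma$ decreases to zero as $C\to\infty$. It is $O(C^{-1/2})$ if all $N_i(u_*)\in V$. Let $n(\mu)=N(u_*;\mu)$. By (6) there is an affine map $n_C:\mathbb R^p\to V$ such that the coefficients of $n-n_C$ in $H$, and those of $C^{-1/2}n_C$ in $V$, have norm at most $\gamma(C)$.

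**Lemma 2** *Assume (H1), (H2) and that $\tau$ is sufficiently small. For every $\mu\in P$, Eq. (3) has an equilibrium $U(\mu)$ that attracts, in $V$, all solutions with $\|u(0)\|_1\le R$. The operator $F'(U):V\to V^*$ is invertible, and $X=C(U-u_*)$ satisfies*

$$\|\partial_\mu^j(X-n_C)\|_C\le K\tau,\qquad j=0,1,2.\tag{7}$$

*Proof* Let $g(w;\mu)=f(u_*+w;\mu)-f(u_*;\mu)$. The equilibrium equation is

$$(I+A/C)X=n+C\eta+g(X/C;\mu).\tag{8}$$

In the norm $\|\cdot\|_C$, the form $I+A(\mu)/C$ is uniformly coercive, and it and its $\mu$-derivative are uniformly bounded. Its inverse and the first two $\mu$-derivatives of that inverse are therefore uniformly bounded from $\|\cdot\|_{C*}$ to $\|\cdot\|_C$. With $X=n_C+Z$, Eq. (8) becomes
$$Z=(I+A/C)^{-1}\Big[n-n_C-C^{-1}An_C+C\eta+g\big((n_C+Z)/C;\mu\big)\Big].$$

The first four terms in brackets, together with their $\mu$-derivatives, are $O(\tau)$ in $\|\cdot\|_{C*}$. For $\|Z\|_C\le1$, the affine map $(Z,\mu)\mapsto(n_C+Z)/C$ and its derivative are $O(C^{-1/2})$ in $V$. Since $g(0;\mu)=0$, the last term and its first two derivatives are $O(C^{-1/2})$ in $H$. The right side is thus $O(\tau)$ in $C^2$ as a function of $(Z,\mu)$. The contraction principle and implicit differentiation give (7). In particular, $\|U-u_*\|_1\le KC^{-1/2}\le1$.

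For a solution of (3), let $z=u-U$ and $|z|_A^2=\langle Az,z\rangle$. As long as $|z|_A\le|z(0)|_A+1$,
$$\tfrac12\tfrac{d}{dt}|z|_A^2=-\|Az\|^2+\langle f(u)-f(U),Az\rangle-C|z|_A^2\le(K-C)|z|_A^2.$$
Small $\tau$ forces $C>K$, so the solution is global and converges to $U$. Finally,
$$-\langle F'(U)x,x\rangle\ge c_0\|x\|_1^2-K\|x\|_1\|x\|+C\|x\|^2,$$
which is coercive for large $C$. $\square$

The case $j=1$ of (7) is a stationary counterpart, for rough data, of the sensitivity approximation of Newey et al. (2024).

**Theorem 1** *Assume (H1) and (H2). There is $\tau_0>0$ such that, whenever $\tau=\gamma(C)+\nu(C)\le\tau_0$, problem (4) has a unique solution $(u^C,\mu^C)$, and $|\mu^C-\mu_*|\le K\tau$. From every admissible start all PR steps are regular, $u^{(k)}\to u^C$ in $V$, and*
$$|\mu^{(k+1)}-\mu^C|\le\min\{\tfrac12,K\tau\}\,|\mu^{(k)}-\mu^C|.$$
*If also $N(u_*;\mu_*)=0$, then*
$$|\mu^C-\mu_*|\le K\nu(C),\qquad \|U(\mu)-u_*\|_1\le K(|\mu-\mu_*|+\nu(C)).$$

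*Proof* Equilibria are constant solutions, so Lemma 2 shows that $\mathcal M_C$ is exactly the graph of $U$. Apply Lemma 1 with $D=P$, $\zeta=C\eta$ and the norm $\|\cdot\|_C$. Then $J=\frac12C^2\|U-u_T\|^2$, and $T$ is the parameter update of PR.

By (7), $\|X'-B\|\le K\tau$, so (5) holds with a fixed $M$. Also $\beta\le K\tau$. The normal equations $B^*n(\mu_*)=0$ give $|\nabla J(\mu_*)|\le K\tau$. Hence $|T(\mu)-\mu_*|\le K\tau$ throughout $P$, and $T(P)\subset P$ for small $\tau$.

The projected state $U+U'\tilde\mu$ lies within $KC^{-1/2}\le1$ of $u_*$ in $V$, so it relaxes to $U(T\mu)$. Lemma 1 now gives the assertions on (4) and on PR.

If $n(\mu_*)=0$, then (8) gives $\|X(\mu_*)\|_C\le K\nu+KC^{-1/2}\|X(\mu_*)\|_C$. Therefore $\|X(\mu_*)\|_C\le K\nu$, and
$$|\mu^C-\mu_*|\le2|T(\mu_*)-\mu_*|\le K\nu.$$
The bound on $U$ follows from $\|X'\|_C\le K$. $\square$

### 3.2 Convergence of the RMD algorithm

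Assume (H1)–(H4), and fix $\bar C\ge1$ with $\gamma(\bar C)\le\tau_0/2$. It remains to treat $0\le C\le\bar C$.

Let $\Pi$ be the spectral projection of $L$ onto $Y$. Since $\ker L^*\subset V$, it extends to a bounded map $V^*\to Y$, and $\Pi L=L\Pi=0$. For $C\ge0$, the operator $L-C-\Pi:V\to V^*$ is a compact perturbation of $-A(\mu_*)$, and it is injective by (H3). Consequently $L-C$ is an isomorphism from $V\cap\ker\Pi$ to $V^*\cap\ker\Pi$.

Regard $\eta$ as a variable in $V^*$, and call $(y,\mu,\eta)=(0,\mu_*,0)$ the *base point*. The implicit function theorem gives a smooth, locally unique $\Phi(y,\mu,C,\eta)\in V$ with
$$(I-\Pi)F(\Phi)=0,\qquad \Pi(\Phi-u_*)=y\in Y.$$
By compactness, one neighborhood of the base point serves for all $C\in[0,\bar C]$. At the base point, $\Phi=u_*$ and $\Phi_y$ is the inclusion of $Y$, for every $C$.

For $C=0$, $\Phi$ does not depend on $\eta$ and is written $\varphi(\mu,y)$. The nearby zeros of $N$ lie on the graph of $\varphi$. By (H4) and invariance of domain, they fill a neighborhood of $(u_*,\mu_*)$ in this graph. Thus $F(\Phi)$ vanishes at $C=0$, and

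$$F(\Phi)=C\,h(y,\mu,C,\eta)\tag{9}$$

for a smooth $Y$-valued function $h$. At the base point, $h=0$ and $Ch_y=\Pi(L-C)|_Y=-CI$. Hence $h_y=-I$ there, also at $C=0$ by continuity.

The equation $h=0$ therefore has a smooth, locally unique solution $\bar y(\mu,C,\eta)$. Define
$$U(\mu,C,\eta)=\Phi(\bar y,\mu,C,\eta).$$
This is an equilibrium of (3) that is smooth up to and including $C=0$, with $U(\mu_*,C,0)=u_*$. Glasner also uses a Lyapunov–Schmidt reduction. Division by the small parameter is standard when perturbing a manifold of equilibria (Fenichel 1979).

**Lemma 3** *There is $\rho_0>0$ such that the following hold whenever $|\mu-\mu_*|\le\rho_0$, $\|\eta\|_{-1}\le\rho_0$ and $0\le C\le\bar C$.*

(a) *The derivatives of $U$ up to order two are bounded by $K$. If $C>0$, then $F'(U)$ is invertible.*

(b) *If $C>0$ and $\eta\in H$, every solution of (3) with $\|u(0)-u_*\|_1\le\rho_0$ converges to $U$ in $V$.*

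(c) *Suppose $N(u;\mu)=0$ and $\|u-u_*\|_1\le\rho_0$. Then $u=U(\mu,0,\eta)$ if and only if $u_T-u\in\operatorname{ran}\nabla_uN(u;\mu)$.*

*Proof* The bounds in (a) follow from continuity near the compact set $\{\mu_*\}\times[0,\bar C]\times\{0\}$.

Near the base point, $(I-\Pi)F'(\Phi)$ is injective on $\ker\Pi$ and annihilates the range of $\Phi_y$. Since $x-\Phi_y\Pi x\in\ker\Pi$, it follows that

$$F'(\Phi)x\in Y\quad\Longrightarrow\quad x=\Phi_y\Pi x\ \text{ and }\ F'(\Phi)x=Ch_y\Pi x.\tag{10}$$

For $C>0$ this makes $F'(U)$ injective. It is Fredholm of index zero, so it is invertible.

For $C=0$, (10) shows that the range of $\nabla_uN(u;\mu)$ meets $Y$ only at zero. Write $u=\varphi(\mu,y)$ and differentiate (9) with respect to $C$ at $C=0$. This gives
$$\nabla_uN(u;\mu)\Phi_C+u_T-u=h(y,\mu,0,\eta).$$
So $u_T-u$ lies in the range exactly when $h=0$, which proves (c). Part (b) is proved in the appendix. $\square$

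The point of (b) is that the basin does not shrink as $C\to0$.

The next lemma will be applied to three different families. Let $W(\theta,C)\in V$ be $C^2$ for $|\theta-\theta_*|\le\rho_1$ and $0\le C\le\bar C$, with first and second derivatives bounded by $M\ge1$. Suppose that

$$\|W-u_*\|_1+\|W_C\|_1\le M(|\theta-\theta_*|+\varepsilon),\qquad \|W_\theta a\|\ge|a|/M.\tag{11}$$

Let $T_C$ be the Gauss–Newton map for $J_C=\frac12\|W(\cdot,C)-u_T\|^2$, and let $D_\rho=\{|\theta-\theta_*|\le\rho\}$.

**Lemma 4** *There is $K=K(M)$ with the following property. If $\rho\le\min(\rho_1,1/K)$ and $\varepsilon\le\rho/K$, then $T_C(D_\rho)\subset D_\rho$ and all conclusions of Lemma 1 hold on $D_\rho$. Let $\theta^C$ be the fixed point, and write $\theta^+$ for it when $C=0$. Then $|\theta^C-\theta_*|\le K\varepsilon$ and $|\theta^C-\theta^+|\le K\varepsilon C$. For $\theta\in D_\rho$ and $e=|\theta-\theta^+|$,*

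$$\begin{aligned}|T_C(\theta)-\theta^+|&\le\min\{\tfrac12,K(\varepsilon+e)\}\,e+K\varepsilon C,\\ \|W(\theta,C)-W(\theta^+,0)\|_1&\le K(e+\varepsilon C).\end{aligned}\tag{12}$$

*Proof* Use Lemma 1 with the norm $\|\cdot\|_1$. By (11), $\|W-u_T\|_{-1}$, $\beta$ and $\|T_C'\|$ are all at most $K(|\theta-\theta_*|+\varepsilon)$. Also $|T_C(\theta_*)-\theta_*|\le K\varepsilon$. This gives invariance of $D_\rho$, the conclusions of Lemma 1, and $|\theta^C-\theta_*|\le K\varepsilon$.

At $\theta^+$ one has $\nabla J_0=0$, $\|W_C\|_1\le K\varepsilon$, and
$$|\partial_C\nabla J_C|=|\langle W-u_T,W_{\theta C}\rangle+\langle W_C,W_\theta\rangle|\le K\varepsilon.$$
Hence $|T_C(\theta^+)-\theta^+|\le K\varepsilon C$. The remaining claims follow from the contraction property and the mean value theorem. $\square$

Other branches of $\mathcal M_C$ must still be excluded as minimizers.

**Lemma 5** *Let $\varepsilon$ be small and $0\le C\le\bar C$. If $(u,\mu)\in\mathcal M_C$ and $\|u-u_T\|\le\|U(\mu_*,C,\eta)-u_T\|$, then $\|u-u_*\|_1+|\mu-\mu_*|\le K\varepsilon^{1/4}$.*

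*Proof* Put $w=u-u_*$. Square the assumed inequality and cancel $\|\eta\|^2$. Since $\|U(\mu_*,C,\eta)-u_*\|_1\le K\varepsilon$, this gives
$$\|w\|^2\le2\varepsilon\|w\|_1+K\varepsilon^2\le K\varepsilon.$$
The equilibrium equation reads
$$A(\mu)w=B(\mu-\mu_*)+g(w;\mu)+C(\eta-w).$$
Pairing it with $w$ yields $c_0\|w\|_1^2\le K\|w\|+K\varepsilon\le K\varepsilon^{1/2}$. The same equation then gives $\|B(\mu-\mu_*)\|_{-1}\le K\varepsilon^{1/4}$, and $B$ is injective. $\square$

**Theorem 2** *Assume (H1)–(H4). There are $C_*,\nu_*>0$ such that the following hold whenever*
$$C_0\ge C_*,\qquad (1+C_0)^{3/2}\,\|u_T-u_*\|_{-1}\le\nu_*.$$

(a) *For each $C\in(0,C_0]$, problem (4) has a unique solution $(u^C,\mu^C)$, and $|\mu^C-\mu_*|\le K\nu(C)$. There is $(u^+,\mu^+)\in\mathcal M_0$ with*
$$\|u^C-u^+\|_1+|\mu^C-\mu^+|\le K\varepsilon C\qquad(0<C\le1).$$

(b) *For every admissible start and every nonincreasing positive sequence $C_k\to0$, all RMD steps are regular and $(u^{(k)},\mu^{(k)})\to(u^+,\mu^+)$ in $V\times\mathbb R^p$. Once $C_k\le1$, the errors $e_k=|\mu^{(k)}-\mu^+|$ obey*

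$$e_{k+1}\le\min\{\tfrac12,K(\varepsilon+e_k)\}\,e_k+K\varepsilon C_k.\tag{13}$$

*Proof* Take $W=U(\mu,C,\eta)$ with $\theta=\mu$. The first inequality in (11) holds because $U(\mu_*,C,0)=u_*$ for all $C$. At $(\mu_*,C,0)$ one has $(C-L)U_\mu=B$, so $U_\mu$ is injective there. Compactness of $[0,\bar C]$ and Lemma 3(a) give the second inequality nearby.

The constants are chosen in the following order. First fix $\rho$ so small that Lemma 4 applies, $D_\rho\subset P$, and $K\rho\le\min(1,\rho_0)$ for each $K$ occurring below. Then take $C_*>\bar C$ large and $\nu_*\le\tau_0/2$ small, so that $K(\gamma(C_*)+\nu_*^{1/4})\le\rho/2$. Theorem 1 then applies for all $C\in(\bar C,C_0]$, and it gives (a) in that range.

Now let $0<C\le\bar C$, and let $\mu^C$ be the minimizer from Lemma 4. By Lemma 5, any point of $\mathcal M_C$ that is at least as close to $u_T$ lies within $\rho$ of $(u_*,\mu_*)$. By Lemma 3(b), applied to a constant solution, that point lies on the graph of $U$. It must therefore be $(U(\mu^C,C,\eta),\mu^C)$. Lemma 4 completes (a), with $u^+=U(\mu^+,0,\eta)$.

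For (b), we show by induction that all steps are regular and that
$$\mu^{(k)}\in D_\rho,\qquad \|u^{(k)}-u_*\|_1\le\min(1,\rho_0)\qquad(k\ge1).$$

By Theorem 1, the first step is regular and $|\mu^{(1)}-\mu_*|\le K(\gamma(C_*)+\nu_*)\le\rho$. A later step with $C_k>\bar C$ is also regular, and it gives $|\mu^{(k+1)}-\mu_*|\le\rho/2+K\nu_*\le\rho$. In both cases the last bound of Theorem 1 gives $\|u^{(k+1)}-u_*\|_1\le K\rho$.

If $C_k\le\bar C$, Lemma 3 gives $\bar u=U(\mu^{(k)},C_k,\eta)$ and $v_i=\partial_{\mu_i}U$. The proposed parameter is thus $T_{C_k}(\mu^{(k)})\in D_\rho$. The projected state is within $K\rho$ of $u_*$, so it relaxes to $U(\mu^{(k+1)},C_k,\eta)$, which is again within $K\rho$ of $u_*$. The full step is accepted by Lemma 1.

This completes the induction. Convergence and (13) follow from (12). $\square$

At each fixed $C$ the parameter update is a contraction, so an inner loop with any positive tolerance terminates. Theorem 2 therefore covers every tolerance and every reduction factor in RMD. If $C_k\le\varepsilon$ for $k\ge1$, then (13) gives $e_k\le K\varepsilon^2$ after $O(\log\log(1/\varepsilon))$ steps.

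### 3.3 Gradient systems

The limit $(u^+,\mu^+)$ is now compared with the closest equilibrium. For $u=\varphi(\mu,y)$, write $L_u=\nabla_uN(u;\mu)$, and let $\mathcal T_u=\operatorname{ran}\varphi'(\mu,y)$ be the tangent space to the equilibria. Let $v_i^*$ be the solution of $Lv_i^*=-N_i(u_*)$ that is orthogonal to $Y$. It is the corresponding orthogonal component of $\partial_{\mu_i}\varphi(\mu_*,0)$. The matrix $\mathcal I_{ij}=\langle v_i^*,v_j^*\rangle$ is invertible by (H2).

**Theorem 3** *Assume (H1)–(H4) and that $\varepsilon$ is sufficiently small. Problem (4) with $C=0$ has a unique solution $(\hat u,\hat\mu)$, and*

$$\hat\mu-\mu_*=\mathcal I^{-1}\big(\langle\eta,v_i^*\rangle\big)_{i=1}^p+O(\varepsilon^2).\tag{14}$$

*The RMD limit of Theorem 2 equals $(\hat u,\hat\mu)$ if and only if*

$$u_T-\hat u\perp\ker L_{\hat u}^*.\tag{15}$$

*Condition (15) always holds if $N(\cdot;\mu)$ is a gradient with respect to the inner product of $H$, or if $q=0$.*

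*Proof* Apply Lemma 4 to $W=\varphi$, with $\theta=(\mu,y)$ and $\theta_*=(\mu_*,0)$. If $x=\varphi'(\theta_*)(a,y)$, then $\Pi x=y$ and $Lx=-Ba$. So $\varphi'(\theta_*)$ is injective, and (11) holds near $\theta_*$.

In a fixed ball about $\theta_*$, the distance to $u_T$ therefore has exactly one critical point $\hat\theta$, and this point minimizes it over the ball. The image of the ball contains $U(\mu_*,0,\eta)$ and all equilibria near $(u_*,\mu_*)$. By Lemma 5, $\hat u=\varphi(\hat\theta)$ is the unique global minimizer.

On the segment from $\theta_*$ to $\hat\theta$ one has $\|T'\|\le K\varepsilon$, so $|\hat\theta-T(\theta_*)|\le K\varepsilon^2$. The vector $T(\theta_*)-\theta_*=(a,y)$ minimizes $\|\varphi_\mu(\theta_*)a+y-\eta\|$. Eliminating $y$ gives (14).

By the Fredholm alternative and Lemma 3(c), condition (15) is equivalent to $\hat u=U(\hat\mu,0,\eta)$. This identity holds if $(\hat u,\hat\mu)=(u^+,\mu^+)$. Conversely, it implies that $\hat\mu$ minimizes $\|U(\mu,0,\eta)-u_T\|$ on $D_\rho$, and then $\hat\mu=\mu^+$ and $\hat u=u^+$.

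For a gradient system $L_{\hat u}$ is symmetric, so (10) gives $\ker L_{\hat u}^*=\ker L_{\hat u}\subset\mathcal T_{\hat u}$. Since $u_T-\hat u\perp\mathcal T_{\hat u}$, condition (15) follows. If $q=0$, the kernel is trivial. $\square$

### 3.4 Non-variational problems

The preceding argument uses only one consequence of the gradient structure. That consequence is also necessary.

**Theorem 4** *Under (H1)–(H4), the following are equivalent.*

(i) *The RMD limit solves the minimum distance problem for all data with $\varepsilon$ sufficiently small.*

(ii) *$\ker L_u^*\subset\mathcal T_u$ for all equilibria $(u,\mu)$ sufficiently near $(u_*,\mu_*)$.*

*Proof* Since $u_T-\hat u\perp\mathcal T_{\hat u}$, statement (ii) implies (15) and hence (i).

If (ii) fails, there are equilibria $(u,\mu)$ arbitrarily near $(u_*,\mu_*)$ with some $\psi\in\ker L_u^*\setminus\mathcal T_u$. Let $\psi^\perp\ne0$ be the component of $\psi$ orthogonal to $\mathcal T_u$, and take $u_T=u+t\psi^\perp$ with $t\ne0$ small. Then $u$ is a critical point of the distance, so $\hat u=u$ by the proof of Theorem 3. But $\langle u_T-\hat u,\psi\rangle=t\|\psi^\perp\|^2\ne0$, so (15) fails. $\square$

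Glasner suggested treating translations of the target as extra parameters. He left open whether the enlarged equilibrium sets then approach $\hat u$.

More generally, replace $u_T$ in the fidelity term, but not in the objective, by $u_T+\xi(\sigma)$. Here $\xi$ maps the unit ball of $\mathbb R^q$ to $H$ and may depend on the data. It is required to satisfy

$$\xi(0)=0,\qquad \|\xi\|_{C^2(V^*)}\le\Lambda,\qquad \|\Pi\xi'(0)s\|\ge|s|/\Lambda\quad(s\in\mathbb R^q).\tag{16}$$

The *augmented algorithm* follows RMD until some step with $C_k\le1$. From then on it performs PR steps in $\theta=(\mu,\sigma)$, starting at $\sigma=0$. The additional tangent vectors solve $(\nabla_uN-C_k)v=-C_k\partial_{\sigma_j}\xi$.

**Theorem 5** *Assume (H1)–(H4), (16), and the two inequalities of Theorem 2, with $C_*$, $\nu_*$ and $K$ now depending also on $\Lambda$. For every admissible start and every nonincreasing positive sequence $C_k\to0$, all steps of the augmented algorithm are regular, and $(u^{(k)},\mu^{(k)})\to(\hat u,\hat\mu)$. After the switch, the errors in $\theta$ obey (13). For $0<C\le1$, the enlarged equilibrium set contains a state within $K\varepsilon C$ of $\hat u$ in $V$.*

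*Proof* Put $W(\theta,C)=U(\mu,C,\eta+\xi(\sigma))$ and $\theta_*=(\mu_*,0)$. Lemma 3(a) and (16) give the derivative bounds and the first part of (11).

For the second part, let $x=U_\mu a+U_\eta\xi'(0)s$, with the derivatives of $U$ evaluated at $(\mu_*,C,0)$. Then
$$(C-L)x=Ba+C\xi'(0)s.$$
Taking $C=0$ shows that $\Pi B=0$. Applying $\Pi$ for $C>0$ then gives $\Pi x=\Pi\xi'(0)s$, and this extends to $C=0$ by continuity. Hence $|s|\le K\|x\|$. It follows that $\|U_\mu a\|\le K\|x\|$, and so $|a|\le K\|x\|$. The operator $W_\theta$ differs from the map $(a,s)\mapsto x$ by $O(|\theta-\theta_*|+\varepsilon)$, so (11) holds near $\theta_*$.

The induction in Theorem 2 now applies to $\theta$, with $\rho$ reduced as necessary and with Lemma 3 used for the noise $\eta+\xi(\sigma)$. It gives regularity, (13), and convergence of the states to $W(\theta^+,0)$.

The states $W(\theta,0)$ are equilibria of (1), and $W_\theta$ has rank $p+q$. Its range is therefore the whole tangent space. Thus $W(\theta^+,0)$ is a critical point of the distance on $\mathcal M_0$, and it lies within $K\varepsilon$ of $u_*$. By the proof of Theorem 3 it is $\hat u$, with parameter $\hat\mu$. The last assertion is the second line of (12) at $\theta=\theta^+$. $\square$

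## 4 Example: periodic pattern forming systems

Consider a torus of dimension $d\le3$, with $H=L^2$ and $V=H^m$. Sobolev embedding gives (H1) for the three models tested by Glasner (2021).

- The Swift–Hohenberg equation is taken in the affine parametrization $u_t=-\Delta^2u-\mu_1\Delta u+\mu_2u+\mu_3u^2-\mu_4u^3$, with $m=2$.
- The copolymer model is taken as an $L^2$ gradient flow, with its Lagrange multipliers as parameters. Here $m=1$, $d=2$, and the gradient energy matrix is positive definite on $P$.
- The Gray–Scott model has $m=1$, with diffusivities positive on $P$.

In each case a multiple of the identity is moved between $A$ and $f$. Equilibria are smooth by elliptic regularity, so (H2) reduces to identifiability of an interior parameter. Hypothesis (H3) concerns the observed pattern and is not verified here for any particular computed pattern.

For the Swift–Hohenberg equation with $\mu_4>0$ on $P$, there is $c>0$ such that
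$$\langle N(u;\mu)-N(v;\mu),u-v\rangle\le-c\|u-v\|_1^2+K\|u-v\|^2.$$
Whenever this inequality holds, the bound $R$ can be dropped. For large $C$ the flow (3) is a contraction in $H$, so $U(\mu)$ is its only equilibrium and attracts every global solution in $H$. For Swift–Hohenberg this includes the solution starting at $u_T$. In Lemma 5 one obtains $c\|w\|_1^2\le K(\|w\|+\|w\|^2+\varepsilon\|w\|_1)$. Together with $\|w\|^2\le2\varepsilon\|w\|_1+K\varepsilon^2$, this bounds $\|w\|_1$ without using $R$.

### 4.1 Translation degeneracy

Suppose that (H3) holds and that $Y$ is spanned by the derivatives $\partial_ju_*$. The map $\varphi$ is defined without (H4), and $N(\varphi;\mu)\in Y$. Hypothesis (H4) then follows in two situations.

For a gradient system, translation invariance of the potential gives $\langle N(\varphi;\mu),\partial_j\varphi\rangle=0$. Since $\partial_j\varphi$ is close to $\partial_ju_*$ in $H$, this forces $N(\varphi;\mu)=0$.

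Alternatively, suppose that $u_*$ is even and that the equation commutes with $x\mapsto-x$. By uniqueness, $\varphi(\mu,0)$ is even. Elements of $Y$ are odd, so $N(\varphi(\mu,0);\mu)=0$. By the implicit function theorem, translates of this equilibrium attain every small value of $y$, and (H4) follows. This covers point symmetric Gray–Scott patterns.

If the $\partial_ju_*$ form a basis of $Y$, Glasner's choice $\xi(\sigma)=u_T(\cdot+\sigma)-u_T$ satisfies (16) for small $\varepsilon$, provided the derivatives of $u_T$ up to order two are bounded in $V^*$. Indeed $\Pi\partial_j\eta=O(\varepsilon)$, because $\ker L^*$ consists of smooth functions. For rougher data one can take $\xi(\sigma)=\sigma\cdot\nabla\tilde u_T$, where $\tilde u_T$ is a Fourier truncation of $u_T$ at a fixed, sufficiently high frequency. Then $\Lambda$ does not depend on the noise.

### 4.2 Noise of large amplitude

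Let $\phi_j$ be the real orthonormal Fourier basis, ordered by frequency, and take
$$\eta=s\,n^{-1/2}\sum_{j=1}^n g_j\phi_j$$
with independent standard Gaussians $g_j$. This models noise of root mean square size $s$ at a resolution of $n$ modes.

**Corollary** *Assume (H1)–(H4) with $V=H^m$, $m\ge1$ and $d\le3$. Use RMD if condition (ii) of Theorem 4 holds. Otherwise use the augmented algorithm, assuming that (16) holds with a fixed $\Lambda$ whenever $\varepsilon$ is small. Fix any $s>0$ and any $C_0\ge C_*$. With probability tending to one as $n\to\infty$, the algorithm converges from every admissible start to the minimum distance estimate $\hat\mu$. Moreover,*
$$\sqrt n\,(\hat\mu-\mu_*)\to\mathcal N(0,s^2\mathcal I^{-1})\quad\text{in distribution.}$$

*Proof* One has
$$\mathbb E\,\varepsilon^2\le Ks^2n^{-1}\sum_{j\le n}j^{-2m/d}\le Ks^2n^{-2/3}.$$
The smallness conditions therefore hold with probability tending to one, and $\sqrt n\,\varepsilon^2\to0$ in probability. The Gaussian vector $(\sqrt n\langle\eta,v_i^*\rangle)_i$ has covariance tending to $s^2\mathcal I$. Now apply (14). $\square$

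The matrix $s^2\mathcal I^{-1}/n$ is the inverse Fisher information for white noise of intensity $s/\sqrt n$, with the hidden coordinates $y$ unknown.

## 5 Examples: limits of the theory

**The exponent $3/2$.** On the circle take $N=\mu u_{xx}-u+2\cos x$ with $P=[\frac12,2]$, $u_*=\cos x$ and $\mu_*=1$. Let $\eta=3k^{-2}\cos kx$ and $C=k^2$. As $k\to\infty$, $\varepsilon\to0$ while $\nu(C)$ stays bounded. With the normalization $\|\cos x\|=1$,
$$C^2\|U(\mu)-u_T\|^2=\frac{C^2(1-\mu)^2}{(\mu+1+C)^2}+\frac{9(\mu C+1)^2}{(\mu C+1+C)^2}\longrightarrow(1-\mu)^2+\frac{9\mu^2}{(1+\mu)^2}$$
in $C^1(P)$. The derivative of the limit is at least $1/3$ on $P$, so $\mu^C=\frac12$ for large $k$. The error bounds of Theorems 1 and 2(a) are therefore false if the exponent in (2) is lowered.

**Affine dependence.** If $N=b(\mu)-u$, then $U-u_T=(b(\mu)-u_T)/(1+C)$. For every $C$, PR is the Gauss–Newton method for $\|b(\mu)-u_T\|$. A nonlinear curve $b$ can have spurious local minima even for exact data, and each of these is a fixed point of RMD.

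**Closeness of the data.** Take $N=(\mu-u_1,\,16u_1^4-u_2)$, $P=[-1,1]$, $R=2$ and $u_T=(0,1)$. Hypotheses (H1)–(H4) hold at the origin. On $\mathcal M_C$ the squared distance is
$$u_1^2+\frac{(16u_1^4-1)^2}{(1+C)^2},\qquad u_1=\frac{\mu}{1+C}.$$
Started at $\mu=0$, RMD converges to the origin, at distance $1$ from the data. The equilibrium $(\frac12,1)$ is at distance $\frac12$.

**A non-variational system.** Take $N=(\mu+u_3-u_1,\,-u_2,\,u_2)$, which satisfies (H1)–(H4) at the origin with $q=1$. For $u_T=(0,t,0)$ with $t$ small, the closest equilibrium is the origin, so $\hat\mu=0$. On $\mathcal M_C$ one has $u_2=Ct/(1+C)$ and $u_3=t/(1+C)$, and the distance is least when $u_1=0$. Hence $\mu^C=-t/(1+C)\to-t$. Without hidden parameters, RMD misses the minimum distance estimate by the size of the noise.

## 6 Conclusion

For identifiable affine parameters and data weakly close to a normally stable pattern, RMD needs no accurate parameter guess. Its first interpolation parameter should lie between a constant and a multiple of $\varepsilon^{-2/3}$, and the later schedule does not affect the limit. Since only a weak norm of the noise enters, fine scale noise of large amplitude is tolerated. The limit is the closest equilibrium for all such data exactly when the adjoint null vectors are tangent to the equilibrium manifold. Hidden parameters satisfying (16) remove this requirement.

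The thresholds depend on the pattern and have not been estimated numerically. Relaxation has been taken to be exact. The limit $C\to0$ remains open for transient patterns, and for asymmetric non-variational patterns that begin to drift when the parameters change, since (H3) or (H4) then fails.

## Appendix

This appendix proves Lemma 3(b). The splitting into tangential and normal parts follows the theory of normally stable equilibria (Prüss et al. 2009). The estimates must be uniform as $C\to0$ and must involve the noise only through $\|\eta\|_{-1}$.

**A Lyapunov operator.** Both $L$ and $L^*$ satisfy Gårding's inequality and generate analytic semigroups on $H$. Let $\Theta(t)=e^{tL}(I-\Pi)$. By (H3) and compactness of the resolvent, there is $\omega>0$ with
$$\|\Theta(t)\|\le Ke^{-\omega t},\qquad \|L^*\Theta(t)^*\|\le Kt^{-1}e^{-\omega t}.$$
Gårding's inequality gives $\|v\|_1^2\le K(\|L^*v\|+\|v\|)\|v\|$, and so $\|\Theta(t)^*\|_{H\to V}\le K(1+t^{-1/2})e^{-\omega t}$. Therefore
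$$S=\int_0^\infty\Theta(t)^*\Theta(t)\,dt$$
is symmetric, nonnegative, and bounded from $H$ to $V$. Integrating $\frac{d}{dt}\|\Theta(t)z\|^2$ shows that
$$2\langle Lz,Sz\rangle=-\|(I-\Pi)z\|^2$$
on the domain of $L$. By density this holds on $V$.

**The split equations.** Fix $\mu$, $\eta\in H$ and $C\in(0,\bar C]$. Write a solution of (3) as $u=\Phi(y)+z$ with $y=\Pi(u-u_*)$, so that $\Pi z=0$. Put $x=y-\bar y$, and let $|\cdot|$ be the norm of $H$ on $Y$. By (9), $A\Phi$ lies in $H$ and depends continuously on $y$. Hence $Az$ and $z_t$ are continuous in $H$ for $t>0$.

Suppose for now that $|y|$, $|\bar y|$, $\|z\|_1$, $|\mu-\mu_*|$ and $\|\eta\|_{-1}$ are all at most a small number $\rho$. Then
$$F(\Phi+z)-F(\Phi)=(L-C)z+r,\qquad \|r\|_{-1}\le K\rho\|z\|_1.$$
Since $h_y=-I+O(\rho)$, one also has $|h|\le K|x|$ and $\langle h,x\rangle\le-\frac12|x|^2$. The evolution becomes
$$x_t=Ch+\Pi r,\qquad z_t=(L-C)z+r+b,\qquad b=Ch-\Phi_yx_t,$$
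where $\|b\|\le K(C|x|+\rho\|z\|_1)$. In particular, almost everywhere in time,

$$\tfrac{d}{dt}|x|\le-\tfrac12C|x|+K\rho\|z\|_1.\tag{17}$$

**The normal part.** The properties of $S$ and Young's inequality give
$$\tfrac{d}{dt}\langle Sz,z\rangle\le-\tfrac12\|z\|^2+K\rho^2\|z\|_1^2+KC^2|x|^2.$$
The equation for $z$ can also be written $z_t=-Az+\tilde b$, where
$$\tilde b=f(\Phi+z)-f(\Phi)-Cz+b,\qquad \|\tilde b\|\le K(\|z\|_1+C|x|).$$
Using $c_0\|z\|_1^2\le\|Az\|\|z\|$, we obtain
$$\tfrac{d}{dt}\langle Az,z\rangle\le-\|Az\|^2+\|\tilde b\|^2\le-\|z\|_1^2+K_1\|z\|^2+KC^2|x|^2.$$
The quantity $Q=\langle Az,z\rangle+2K_1\langle Sz,z\rangle$ is equivalent to $\|z\|_1^2$. For small $\rho$ it satisfies
$$Q_t\le-\tfrac12\|z\|_1^2+KC^2|x|^2.$$

**Combining the two parts.** Set $\Gamma=(Q+C^2|x|^2)^{1/2}$. By (17) and $C\le\bar C$,
$$(\Gamma^2)_t\le-\tfrac14\|z\|_1^2+KC^2|x|^2\le-2c\Gamma^2+2K_2C^2|x|^2,$$
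with $c,K_2>0$ independent of $C$ and $\rho$. If $\Gamma$ vanishes at some time, then $u=U$ from that time on. Otherwise, dividing by $2\Gamma$ and using $C|x|\le\Gamma$ gives
$$\Gamma_t\le-c\Gamma+K_2C|x|.$$
Let $\mathcal L=|x|+\Gamma/(4K_2)$. By (17), for a sufficiently small fixed $\rho$,
$$\mathcal L_t\le-\frac C4|x|-\Big(\frac{c}{4K_2}-K\rho\Big)\Gamma\le-\min\Big\{\frac C4,\frac c2\Big\}\mathcal L.$$

The functional $\mathcal L$ is equivalent to $|x|+\|z\|_1$, uniformly for $0<C\le\bar C$. Under the hypotheses of Lemma 3(b), $\mathcal L(0)+|\bar y|\le K\rho_0$. If $\rho_0$ is a sufficiently small multiple of $\rho$, the solution therefore never leaves the region in which these estimates hold. It exists for all time and converges to $U$ in $V$. $\square$
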